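\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\test}{\varphi}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cr}{C_{\mathrm{ref}}}
\newcommand{\dq}{\mathrm{d}_q}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The semi-classical limit in semiconductor design]{The semi-classical limit in optimal semiconductor design: unconditional $\Gamma$--convergence and sharp rates}
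\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal design of doping profiles for the stationary quantum drift-diffusion model as the scaled Planck constant $\e$ tends to zero. Pinnau, Rau, Schneider and Tse treated this limit for isolated classical states, boundary data that create no layer, and a class of costs that excludes the contact currents. We remove all three restrictions. The feasible sets, the minima and the minimizers converge on every Lipschitz domain and at every applied voltage. Under elliptic regularity hypotheses we also obtain rates and the leading quantum correction of the optimal cost, still without any uniqueness or non-degeneracy assumption. The correction has order $\e^2$ for compatible boundary data and order $\e$ otherwise, and it selects among the classical optimal designs. Examples show that both orders are sharp.
\end{abstract}

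\maketitle

\section{Introduction}
The electrical behaviour of a semiconductor device is tuned through its doping profile. Finding a profile that produces a prescribed current or electron density is an optimal control problem, which has been studied for the classical drift-diffusion model in \cite{HP,BP}. For very small devices one adds the Bohm potential $\e^2\Delta\sqrt n/\sqrt n$, where $n$ is the electron density and $\e$ the scaled Planck constant. This gives the quantum drift-diffusion model. Its solvability and its limit $\e\to0$ for a fixed doping profile were analysed in \cite{BU}, and its optimal control in \cite{UV}. Boundary layers in this limit were described in \cite{BCD} for a forward problem in one space dimension.

Classical design calculations are cheaper than quantum ones, so one would like to know that they give nearly the same answer. The obstacle is that neither state system is known to be uniquely solvable at large voltages. A degenerate classical state might have no quantum state nearby, and this state might be the optimal one.

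The closest earlier work is that of Pinnau, Rau, Schneider and Tse \cite{PRST}. Their main results (Theorems 4.6 and 5.2, Proposition 5.4 and Corollary 5.5) give $\Gamma$--convergence and the convergence of minima and minimizers under three restrictions. Classical states are assumed to be isolated, and the proof inverts the linearized system. Classical densities must take the Dirichlet values of the quantum problem, which rules out boundary layers. Finally, the tracking of a contact current is left outside the admissible class of costs \cite[Example 3.3]{PRST}. No rate is obtained. The later paper \cite{PTT} applies $\Gamma$--convergence to a different limit, the quasi-neutral one, in thermal equilibrium.

We show that none of these restrictions is needed (Theorems~\ref{thm:sets} and~\ref{thm:main}). Under $W^{1,p}$ regularity for the mixed Laplacian we then bound the distance between the feasible sets, and between the optimal costs $m_\e$ and $m_0$, by a power of $\e$ (Theorem~\ref{thm:rate}). With enough regularity we prove
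\[
 m_\e=m_0+\e^\vartheta\min_{\M}\G+o(\e^\vartheta),
\]
where $\M$ is the set of classical minimizers and $\G$ is explicit (Theorem~\ref{thm:exp}). Here $\vartheta=2$ in the absence of a boundary layer and $\vartheta=1$ in its presence.

The key step is to let the doping profile vary along the recovery sequence. We borrow from Burger and Pinnau \cite{BP} the idea of reading the Poisson equation as a formula for the doping. In our setting, one could add the quantum change of the density to the doping and thus freeze the electrostatic potential, which determines the classical state. A boundary layer would make this doping unbounded in $H^1$. We therefore add only a smoothed part of the change, and show that the remainder is harmless. The construction also leads from quantum to classical states, which is what makes two-sided estimates possible.

Sections 2 and 3 introduce the state system and the design problem. Section 4 proves the convergence of the feasible sets, and Section 5 that of minima and minimizers. Section 6 contains the rates, the expansion and two examples, and Section 7 concludes. The longer proofs are collected in the appendices. No result of \cite{PRST} is used.

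\section{State System}
The following hypotheses are in force throughout.

\begin{assumption}\label{ass:data}
\begin{enumerate}
\item $\Omega\subset\rr^d$, $d\le3$, is a bounded Lipschitz domain. The closed set $\Gamma_D\subset\partial\Omega$ has positive surface measure and consists of contacts $\Gamma_D^1,\dots,\Gamma_D^M$ at positive distance from each other. We put $\Gamma_N=\partial\Omega\setminus\Gamma_D$.
\item $\lambda>0$, $\rho_D,V_D,S_D,\Cr\in H^1(\Omega)\cap L^\infty(\Omega)$ and $\inf\rho_D>0$.
\item The enthalpy $h\in C^1(0,\infty)$ satisfies $h'>0$ and has range $\rr$. Its inverse is denoted by $g$.
\end{enumerate}
\end{assumption}

\begin{remark}
No growth rate is prescribed, so $h=\log$ is allowed. The property $h(0+)=-\infty$ is also used in \cite[Appendix A]{PRST}, for the lower bound on the density.
\end{remark}

Let $H$ be the closure of $C_c^\infty(\Omega\cup\Gamma_N)$ in $H^1(\Omega)$, and set
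\[
 \Y=H\cap L^\infty(\Omega),\qquad \mathcal C=\Cr+H .
\]
Poincar\'e's inequality holds on $H$, and $H$ contains the Lipschitz functions that vanish on $\Gamma_D$. If $w\in H^1$ and $|w|\le|z|$ with $z\in H$, then $w\in H$, as one sees by truncating $w$ at $\pm|z_k|$ for smooth approximations $z_k$ of $z$. This justifies the test functions below.

An equation $-\diver F=f$ always means $\int F\cdot\nabla\test=\int f\test$ for all $\test\in\Y$, and so includes the no-flux condition on $\Gamma_N$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $r'$ for the conjugate exponent and $\nu$ for the outer normal. Constants $c$ never depend on $\e\in[0,1]$.

The state system is
\begin{subequations}\label{QDD}
\begin{align}
 -\e^2\Delta\rho+\rho\big(h(\rho^2)+V-S\big)&=0,\label{QDDa}\\
 -\lambda^2\Delta V&=\rho^2-C,\label{QDDb}\\
 \diver(\rho^2\nabla S)&=0.\label{QDDc}
\end{align}
\end{subequations}
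Here $V$ is the electrostatic potential, $S$ the quasi-Fermi potential and $C\in L^2$ the doping profile. A \emph{solution} has $V\in V_D+\Y$, $S\in S_D+\Y$, $\rho\in H^1\cap L^\infty$ and $\inf\rho>0$. For $\e>0$ we also require $\rho\in\rho_D+\Y$. We always abbreviate
\[
 n=\rho^2,\qquad u=S-V,
\]
and likewise with indices or accents. Solutions with $\e=0$ are called \emph{classical}. For them \eqref{QDDa} reads $n=g(u)$.

\begin{definition}
The boundary data are \emph{compatible} if $h(\rho_D^2)+V_D-S_D\in H$.
\end{definition}

\begin{remark}
A classical solution satisfies $\rho\in\rho_D+\Y$ exactly when the data are compatible. The classical feasible set of \cite{PRST} is therefore empty for incompatible data. Such data arise when the density at a contact is prescribed independently of the potentials, as in some models of a Schottky gate.
\end{remark}

\subsection{Preliminary results}
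We begin with three standard linear facts.

\begin{lemma}\label{lem:lin}
Let $a_1,a_2$ be bounded functions with positive infima, and let $z\in H$.
\begin{enumerate}
\item[(i)] If $-\diver(a_1\nabla z+F)=f$ and $r>\max\{2,d\}$, then $\|z\|_\infty\le c(\|f\|_2+\|F\|_r)$.
\item[(ii)] If $-\diver(a_1\nabla z)+a_2z=f$, then $\|z\|_r\le\|f\|_r/\inf a_2$ for $1\le r\le\infty$.
\item[(iii)] If $\diver(a_1\nabla z+F)=0$ and $|F|\le B|z|$ with $F,B\in L^2$, then $z=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Stampacchia's estimate \cite[Chapter II, Appendix B]{KS}, whose proof uses only truncation and the Sobolev inequality on $H$. For (ii), test with bounded, Lipschitz, nondecreasing approximations of $|z|^{r-1}\operatorname{sign}z$ and drop the gradient term. The case $r=\infty$ follows in the limit. For (iii) we use Trudinger's test function $1/t-1/(t+z_+)$, $t>0$ (cf.\ \cite[Theorem 10.7]{GT}). It gives $\|\nabla\log(1+z_+/t)\|_2\le c\|B\|_2$. By Poincar\'e's inequality, letting $t\to0$ forces $z_+=0$. The same applies to $-z$.
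\end{proof}

Let $\Phi[f]\in H$ and $\Phi_V[f]\in V_D+H$ solve $-\lambda^2\Delta z=f$. The operator $\Phi$ preserves order, is bounded from $L^2$ to $L^\infty$ and is compact from $L^2$ to $H$. Moreover $\Phi_V[f]=\Phi[f]+\Phi_V[0]$ with $\Phi_V[0]$ bounded.

For $1/c\le n\le c$, let $\Phi_S[n]\in S_D+H$ solve $\diver(n\nabla S)=0$. Then $\|\Phi_S[n]\|_\infty\le\|S_D\|_\infty$, the $H^1$ norm of $\Phi_S[n]$ is bounded, and
\[
 \|\nabla(\Phi_S[n_1]-\Phi_S[n])\|_2\le c\|(n_1-n)\nabla\Phi_S[n]\|_2 .
\]
By dominated convergence, $\Phi_S$ is continuous from $L^2$ to $H^1$ on such densities.

\begin{lemma}\label{lem:N}
For $\e>0$ and $u\in L^\infty$, the equation $-\e^2\Delta\rho+\rho(h(\rho^2)-u)=0$ has exactly one solution $\rho\in\rho_D+\Y$ with $\inf\rho>0$. Put $N_\e[u]=\rho^2$ and $N_0[u]=g(u)$. Then:
\begin{enumerate}
\item[(i)] $\min\{\inf\rho_D^2,g(\inf u)\}\le N_\e[u]\le\max\{\sup\rho_D^2,g(\sup u)\}$;
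\item[(ii)] $\|N_\e[u_1]-N_\e[u_2]\|_r\le c\|u_1-u_2\|_r$ for $1\le r\le\infty$, on bounded sets of $L^\infty$;
\item[(iii)] $\|N_\e[u]-g(u)\|_2\le c\,\e^{1/2}$ on bounded sets of $H^1\cap L^\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the nonlinear term, truncate $\rho$ at the square roots of the two bounds in (i). Schauder's theorem gives a solution of the truncated equation, and the maximum principle shows that the truncation is inactive.

Given positive solutions $\rho_1,\rho_2$ for $u_1,u_2$, we consider their quotient, as in \cite{BO}. Test their equations with $\rho_2\test$ and $\rho_1\test$ and subtract. Then $z=\rho_1/\rho_2-1\in\Y$ solves
\begin{equation}\label{quot}
 -\e^2\diver(\rho_2^2\nabla z)+\rho_1\rho_2^2(\rho_1+\rho_2)\hat h\,z=\rho_1\rho_2f,\qquad f=u_1-u_2,
\end{equation}
where $\hat h=\int_0^1h'(\rho_2^2+t(\rho_1^2-\rho_2^2))\,dt$. Lemma~\ref{lem:lin}(ii) gives uniqueness and (ii).

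For (iii), put $b=\sqrt{g(u)}$ and write the equation as
\begin{equation}\label{arho}
 -\e^2\Delta\rho+a(\rho-b)=0,\qquad a=\rho(\rho+b)\int_0^1h'\big(b^2+t(\rho^2-b^2)\big)\,dt .
\end{equation}
Here $1/c\le a\le c$. The cut-off $\chi=(1-\dist(\cdot,\Gamma_D)/\e)_+\in1+H$ satisfies
\begin{equation}\label{cutoff}
 \e^2\|\nabla\chi\|_2^2+\|\chi\|_2^2\le c\,\e .
\end{equation}
Testing \eqref{arho} with $\rho-\psi$, where $\psi=b+\chi(\rho_D-b)$, we obtain
$\|\rho-b\|_2^2\le c(\e^2\|\nabla\psi\|_2^2+\|\psi-b\|_2^2)\le c\,\e$.
\end{proof}

\begin{proposition}\label{prop:state}
\begin{enumerate}
\item[(i)] System \eqref{QDD} has a solution for all $\e\in[0,1]$ and $C\in L^2$. Every solution with $\|C\|_2\le K$ satisfies $1/c\le\rho\le c$ and $\|V\|_{H^1\cap L^\infty}+\|S\|_{H^1\cap L^\infty}\le c$, where $c=c(K)$.
\item[(ii)] Two classical solutions with the same potential $V$ coincide.
\end{enumerate}
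\end{proposition}

\begin{proof}
Solutions correspond to the fixed points of
\[
 T(u)=\Phi_S[N_\e[u]]-\Phi_V[N_\e[u]-C].
\]
Since $N_\e\ge0$, we have $T(u)\le K_1$ for a constant $K_1=K_1(K)$. If $u\le K_1$, Lemma~\ref{lem:N}(i) bounds $N_\e[u]$ from above, so $T(u)\ge-K_2$ with $K_2=K_2(K)$. Every fixed point thus lies in $\{-K_2\le u\le K_1\}$, which gives the estimates. The map $T$ sends this closed convex subset of $L^2$ continuously into itself, with image bounded in $H^1$. Schauder's theorem completes the proof of (i).

In (ii), the difference $z=S_1-S_2$ solves $\diver(n_1\nabla z+(n_1-n_2)\nabla S_2)=0$, and $|n_1-n_2|\le c|z|$. Lemma~\ref{lem:lin}(iii) gives $z=0$.
\end{proof}

We measure states $(\rho,V,S)$ in the space
\[
 Z=\begin{cases}H^1\times H^1\times H^1&\text{for compatible data},\\ L^4\times H^1\times H^1&\text{otherwise.}\end{cases}
\]
The next lemma is a version of the semi-classical limit of \cite{BU} with varying doping. Its proof is in Appendix~\ref{app:comp}.

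\begin{lemma}\label{lem:comp}
Let $(\e_k)\subset[0,1]$ be constant or tend to zero, and let $\e$ be its limit. Let $(\rho_k,V_k,S_k)$ solve \eqref{QDD} for $\e_k$ and $C_k$, where $C_k\rightharpoonup C$ in $L^2$. Then a subsequence converges strongly in $Z$ to a solution for $\e$ and $C$.
\end{lemma}

\section{Optimization Problem}
We write $x=(\rho,V,S,C)$ for the elements of $X=Z\times H^1$. The feasible sets are
\[
 \Xi_\e=\{x\in X:\ C\in\mathcal C\text{ and }(\rho,V,S)\text{ solves \eqref{QDD}}\},\qquad 0\le\e\le1 .
\]
In particular, $\Xi_0$ contains all classical solutions with $C\in\mathcal C$.

\begin{assumption}\label{ass:J}
The cost $J\colon Z\times\mathcal C\to\rr$ is norm continuous and bounded below, and $J(x)\to\infty$ as $\|C\|_{H^1}\to\infty$, uniformly in the state. It is lower semicontinuous along sequences whose states converge strongly in $Z$ and whose controls converge weakly in $H^1$.
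\end{assumption}

For compatible data this includes every cost admitted in \cite[Assumption 3.1]{PRST}.

\begin{example}
Fix smooth functions $w_i$ that equal $1$ near $\Gamma_D^i$ and $0$ near the other contacts. The current $\int_{\Gamma_D^i}n\,\partial_\nu S$ through the $i$th contact has the weak form
\[
 I_i(x)=\int_\Omega n\nabla S\cdot\nabla w_i .
\]
On $\Xi_\e$ it does not depend on the choice of $w_i$, by \eqref{QDDc}. The vector $I=(I_1,\dots,I_M)$ is continuous on $Z$. Hence Assumption~\ref{ass:J} holds for
\begin{equation}\label{cost}
 J(x)=\Psi(I(x))+\frac\beta2\|n-n_d\|_2^2+\frac\gamma2\|\nabla(C-\Cr)\|_2^2 ,
\end{equation}
where $\Psi\in C^1(\rr^M)$ is bounded below, $\beta\ge0$, $\gamma>0$ and $n_d\in L^2$. This covers the tracking of densities and of contact currents.
\end{example}

\begin{problem}\label{prob}
Given $\e\in[0,1]$ and $J$ as in Assumption~\ref{ass:J}, find $x\in\Xi_\e$ with $J(x)=m_\e:=\inf_{\Xi_\e}J$.
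\end{problem}

\begin{theorem}
Problem~\ref{prob} has a solution for every $\e\in[0,1]$.
\end{theorem}

\begin{proof}
The set $\Xi_\e$ is not empty, and a minimizing sequence has controls bounded in $H^1$. By Lemma~\ref{lem:comp}, a subsequence converges to a point of $\Xi_\e$, strongly in the state and weakly in the control. This point is optimal by lower semicontinuity.
\end{proof}

We denote the set of solutions for $\e=0$ by $\M$.

\section{$\Gamma$--Convergence for the Semi-classical Limit}
Let $\chi_\e$ equal $0$ on $\Xi_\e$ and $+\infty$ on the rest of $X$. We say that functionals $F_\e$ converge to $F_0$ \emph{in the sense of Mosco} if, for all $\e_k\to0$ and $x\in X$,
\begin{itemize}
\item $F_0(x)\le\liminf F_{\e_k}(x_k)$ whenever $x_k\rightharpoonup x$, and
\item $F_0(x)\ge\limsup F_{\e_k}(x_k)$ for some sequence with $x_k\to x$ in norm.
\end{itemize}
This is sequential $\Gamma$--convergence in the weak and the strong topology at once.

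\begin{theorem}\label{thm:sets}
Under Assumption~\ref{ass:data} alone, $\chi_\e$ converges to $\chi_0$ in the sense of Mosco. In particular, $\dist_X(x_0,\Xi_\e)\to0$ for every $x_0\in\Xi_0$.
\end{theorem}

The proof uses a smoothing operator. For $\delta>0$ and $f\in L^2$, let $z=Q_\delta f\in H$ solve $z-\delta\lambda^2\Delta z=f$. Then
\begin{equation}\label{Q}
 \|Q_\delta f\|_r\le\|f\|_r,\qquad \|Q_\delta^2f\|_{H^1}\le c_\delta\|f\|_1,\qquad \|\nabla Q_\delta f\|_2\le\|\nabla f\|_2\ \text{ if }f\in H .
\end{equation}
The first bound, for $1\le r\le\infty$, is Lemma~\ref{lem:lin}(ii). The second holds because $Q_\delta$ is bounded from $L^2$ to $H\cap L^\infty$ and hence, by symmetry, from $L^1$ to $L^2$. The third follows by testing with $z-f$.

\begin{lemma}\label{lem:transfer}
For every $K$ there are $c_K,\delta_K>0$ with the following property. Let $\e,\e'\in[0,1]$, $0<\delta\le\delta_K$, and let $x'\in\Xi_{\e'}$ satisfy $\|C'\|_6\le K$. Then there is $x\in\Xi_\e$ with $\|n-n'\|_\infty+\|C\|_6\le c_K$ and
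\begin{equation}\label{link}
 C-C'=Q_\delta^2(n-n'),\qquad V-V'=\delta(Q_\delta+Q_\delta^2)(n-n').
\end{equation}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:state} there is $K_1=K_1(K)$ with $\|S_D\|_\infty+\|V'\|_\infty+1\le K_1$. For $\|u\|_\infty\le K_1$ define
\[
 n=N_\e[u],\qquad S=\Phi_S[n],\qquad V=V'+\delta(Q_\delta+Q_\delta^2)(n-n').
\]
Then $\|n-n'\|_\infty\le K_2=K_2(K)$, and $\|V-V'\|_\infty\le2\delta K_2\le1$ if $\delta\le1/(2K_2)$. So $u\mapsto S-V$ maps the set $\{\|u\|_\infty\le K_1\}$ into itself. It is continuous in $L^2$ and its image is bounded in $H^1$. By Schauder's theorem it has a fixed point, at which \eqref{QDDa} and \eqref{QDDc} hold.

Define $C\in\mathcal C$ by \eqref{link}, so that $\|C-C'\|_\infty\le K_2$. Since $-\delta\lambda^2\Delta Q_\delta=1-Q_\delta$,
\[
 -\lambda^2\Delta(V-V')=(1-Q_\delta^2)(n-n')=(n-C)-(n'-C').
\]
This is \eqref{QDDb}.
\end{proof}

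\begin{proof}[Proof of Theorem~\ref{thm:sets}]
If $x_k\in\Xi_{\e_k}$ and $x_k\rightharpoonup x$, then $x\in\Xi_0$ by Lemma~\ref{lem:comp}, since $\mathcal C$ is weakly closed. This gives the lower inequality.

For the upper one, let $x_0\in\Xi_0$ and choose $\e_k\to0$ such that
\[
 \dist_X(x_0,\Xi_{\e_k})\to\ell:=\limsup_{\e\to0}\dist_X(x_0,\Xi_\e).
\]
Fix a small $\delta$, and let $x_k\in\Xi_{\e_k}$ be given by Lemma~\ref{lem:transfer} with $x'=x_0$. By Lemma~\ref{lem:comp}, the states converge in $Z$ along a subsequence. By \eqref{link} and \eqref{Q}, the controls then converge strongly in $H^1$. The limit $x^\delta\in\Xi_0$ satisfies $\ell\le\|x^\delta-x_0\|_X$ and
\[
 C^\delta-C_0=Q_\delta^2(n^\delta-n_0),\qquad\|V^\delta-V_0\|_\infty\le2\delta c_K,\qquad\|C^\delta\|_6\le c_K .
\]

Now let $\delta\to0$. By Lemma~\ref{lem:comp} again, the states of $x^\delta$ converge in $Z$ along a sequence. The limit is a classical solution with potential $V_0$, so it equals $(\rho_0,V_0,S_0)$ by Proposition~\ref{prop:state}(ii). Therefore $n^\delta-n_0=g(u^\delta)-g(u_0)$ tends to zero in $H^1$. This difference belongs to $H$, whether or not the data are compatible. The last bound in \eqref{Q} yields
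\[
 \|\nabla(C^\delta-C_0)\|_2\le\|\nabla(n^\delta-n_0)\|_2\to0 .
\]
Hence $\ell=0$.
\end{proof}

\begin{remark}
In contrast to \cite[Lemma 4.9]{PRST}, the quantum states found here need not have the doping $C_0$. This costs nothing in the design problem, because their doping profiles converge to $C_0$ in norm.
\end{remark}

\section{Convergence of Minima and Minimizers}
Let $\J_\e$ equal $J$ on $\Xi_\e$ and $+\infty$ elsewhere.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:J} hold. Then $\J_\e$ converges to $\J_0$ in the sense of Mosco, and
\[
 \lim_{\e\to0}m_\e=m_0 .
\]
If $x_k$ solves Problem~\ref{prob} for $\e_k\to0$, then a subsequence converges to a point of $\M$, strongly in the state and weakly in the control. For the cost \eqref{cost}, the controls converge strongly in $H^1$ as well.
\end{theorem}

\begin{proof}
If $x_k\in\Xi_{\e_k}$ converges weakly, then by Lemma~\ref{lem:comp} the states converge strongly and the limit is in $\Xi_0$. The lower inequality thus follows from the semicontinuity of $J$. The upper one follows from Theorem~\ref{thm:sets} and the continuity of $J$. Applied at a point of $\M$, it gives $\limsup m_\e\le m_0$.

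The controls of minimizers $x_k$ are therefore bounded in $H^1$. Along a subsequence, $x_k$ converges in the stated sense to some $x_*\in\Xi_0$, and
\[
 m_0\le J(x_*)\le\liminf m_{\e_k}\le\limsup m_{\e_k}\le m_0 .
\]
So $x_*\in\M$. As $(\e_k)$ was arbitrary, $m_\e\to m_0$. For the cost \eqref{cost}, the first two terms converge along the subsequence, and hence so does the third. Weak convergence and convergence of the norms imply $C_k\to C_*$ in $H^1$.
\end{proof}

\section{Rates and the Leading Quantum Correction}
Let $W_r$ be the closure of $C_c^\infty(\Omega\cup\Gamma_N)$ in $W^{1,r}(\Omega)$.

\begin{assumption}\label{ass:R}
We have $h\in C^2(0,\infty)$, and one of the following holds.
\begin{enumerate}
\item[$(R_p)$] $\max\{2,d\}<p<\infty$, $V_D,S_D\in W^{1,p}$, and $-\Delta\colon W_p\to W_{p'}^*$ is an isomorphism.
\item[$(R_\infty)$] Either $\partial\Omega$ is of class $C^2$ and each contact is a union of its components, or $\Omega$ is a rectangular box whose contacts are two opposite faces. Moreover, $\rho_D$ is Lipschitz, and $V_D,S_D\in W^{2,4}$ have zero normal derivative on $\Gamma_N$.
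\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:R}
These conditions involve no solution of \eqref{QDD} and no smallness. On planar Lipschitz domains whose contacts are finitely many arcs, the isomorphism property holds for some $p>2$ \cite{Gr}. This includes the MESFET geometry of \cite{PRST}. Three-dimensional geometries with $p>3$ are given in \cite{DKR}.

Under $(R_\infty)$, standard $L^p$ theory (after reflection, for a box) shows that $(R_4)$ holds and that $\Phi\colon L^4\to W^{2,4}$ is bounded. Recall that $W^{2,4}$ embeds compactly in $C^1(\overline\Omega)$. In this case we choose the $w_i$ with $\partial_\nu w_i=0$ on $\Gamma_N$.
\end{remark}

Define $q\in[1,\infty)$ by $1/q+2/p=1$, and put
\begin{gather*}
 \dq(x,\bar x)=\|n-\bar n\|_q+\|V-\bar V\|_q+\|S-\bar S\|_q+|I(x)-I(\bar x)|+\|C-\bar C\|_{H^1},\\
 \sigma(\e)=\begin{cases}\e^{\min\{2,\,p-2\}}&\text{for compatible data},\\ \e^{1-2/p}&\text{otherwise.}\end{cases}
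\end{gather*}

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:R} hold. For every $K$ there are $c,\e_0>0$ such that, for $0<\e\le\e_0$, each point of either of the sets $\Xi_0$, $\Xi_\e$ with $\|C\|_{H^1}\le K$ lies within $\dq$-distance $c\,\sigma(\e)$ of the other set.

Suppose also that $J$ satisfies Assumption~\ref{ass:J} and is $\dq$-Lipschitz on every subset of $\bigcup_\e\Xi_\e$ whose controls are bounded in $H^1$. Then
\[
 |m_\e-m_0|=O(\sigma(\e)).
\]
This applies to \eqref{cost} if $n_d\in L^2\cap L^{q'}$.
\end{theorem}

The proof rests on a quantitative form of Proposition~\ref{prop:state}(ii), which is shown in Appendix~\ref{app:stab}.

\begin{lemma}\label{lem:stab}
Let Assumption~\ref{ass:R} hold. For every $K$ there are $c_1,\alpha>0$ such that
\[
 \|n-\bar n\|_q+\|S-\bar S\|_q+|I(x)-I(\bar x)|\le c_1\big(\sigma(\e)+\|V-\bar V\|_q\big)
\]
whenever $0<\e\le\alpha$, $x\in\Xi_\e$, $\bar x\in\Xi_0$, $\|C\|_6,\|\bar C\|_6\le K$ and $\|V-\bar V\|_\infty\le\alpha$.
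\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Lemma~\ref{lem:transfer} completes the given point to a pair $x\in\Xi_\e$, $\bar x\in\Xi_0$. The norms $\|C\|_6$, $\|\bar C\|_6$ and $\|n-\bar n\|_\infty$ are bounded independently of $\delta$, so $c_1$ and $\alpha$ do not depend on $\delta$. By \eqref{link} and \eqref{Q},
\[
 \|V-\bar V\|_r\le2\delta\|n-\bar n\|_r\quad(1\le r\le\infty),\qquad\|C-\bar C\|_{H^1}\le c_\delta\|n-\bar n\|_1 .
\]
Fix $\delta=\delta(K)$ so small that $\|V-\bar V\|_\infty\le\alpha$ and $2\delta c_1\le1/2$. The last term in Lemma~\ref{lem:stab} can then be absorbed, and $\dq(x,\bar x)\le c\,\sigma(\e)$ follows.

By Theorem~\ref{thm:main}, optimal controls are bounded in $H^1$ for small $\e$. Applying the first part to a classical and to a quantum minimizer gives the two inequalities for $m_\e-m_0$.
\end{proof}

For the rest of this section, $J$ is the cost \eqref{cost} with $n_d\in C(\overline\Omega)$. The leading correction is expressed through the classical adjoint state, which exists even at degenerate minimizers. The next two lemmas are proved in Appendix~\ref{app:exp}.

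\begin{lemma}\label{lem:adj}
Let Assumption~\ref{ass:R} hold with $p\in\{4,\infty\}$, and let $x_0\in\M$. There is a unique pair $\xi\in\sum_i\partial_i\Psi(I(x_0))w_i+W_4$, $\zeta\in W_4$ such that
\begin{equation}\label{adj}
\begin{gathered}
 \diver(n_0\nabla\xi)=\mu,\qquad\lambda^2\Delta\zeta=\mu,\qquad-\gamma\Delta(C_0-\Cr)=\zeta,\\
 \text{where}\quad\mu=g'(u_0)\big(\beta(n_0-n_d)+\zeta+\nabla S_0\cdot\nabla\xi\big).
\end{gathered}
\end{equation}
If $p=\infty$, then $\xi\in W^{2,4}$.
\end{lemma}

We distinguish two cases.

\smallskip
\noindent\textbf{Case A.} The data are compatible and Assumption~\ref{ass:R} holds with $p=4$, so that $\sigma(\e)=\e^2$. Here $\Delta\rho_0\in L^2$ by Lemma~\ref{lem:reg}, and we set
\[
 \G(x_0)=\int_\Omega\mu\,\frac{\Delta\rho_0}{\rho_0}.
\]

\noindent\textbf{Case B.} The data are incompatible and Assumption~\ref{ass:R} holds with $p=\infty$, so that $\sigma(\e)=\e$. For $a,b>0$, let $R(t;a,b)$ be the monotone solution of
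\begin{equation}\label{profile}
 R''=R\big(h(R^2)-h(b^2)\big),\qquad R(0)=a,\quad R(\infty)=b .
\end{equation}
With $R=R(t;\rho_D,\rho_0)$ and $\kappa=\int_0^\infty(R^{-2}-n_0^{-1})\,dt$, we set
\[
 \G(x_0)=-\int_{\Gamma_D}\kappa\,n_0^2\,\partial_\nu S_0\,\partial_\nu\xi+\frac\beta2\int_{\Gamma_D}\int_0^\infty\big[(R^2-n_d)^2-(n_0-n_d)^2\big]\,dt .
\]
One may read $\e\kappa$ as the excess resistance of the quantum layer at a contact.

\begin{lemma}\label{lem:diff}
In Cases A and B, let $0<\e_k\to0$, $x_k\in\Xi_{\e_k}$, $\bar x_k\in\Xi_0$ and $\dq(x_k,\bar x_k)=O(\sigma(\e_k))$. Suppose that $\bar C_k\to C_0$ in $H^1$ and $\bar V_k\to V_0$ in $L^1$ for some $x_0\in\M$. Then
\[
 J(x_k)-J(\bar x_k)=\sigma(\e_k)\,\G(x_0)+o(\sigma(\e_k)).
\]
\end{lemma}

This leads to a selection principle of the kind familiar from asymptotic developments by $\Gamma$--convergence \cite{AB}.

\begin{theorem}\label{thm:exp}
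In Cases A and B, the function $\G$ attains its minimum on $\M$, and
\[
 m_\e=m_0+\sigma(\e)\min_{\M}\G+o(\sigma(\e)).
\]
Every limit of quantum minimizers as $\e\to0$ minimizes $\G$ over $\M$.
\end{theorem}

\begin{proof}
Let $\e_k\to0$ and $x_0\in\M$. Take $\bar x_k=x_0$ and choose $x_k$ by Theorem~\ref{thm:rate}. Since $m_{\e_k}\le J(x_k)$ and $x_0$ is arbitrary, Lemma~\ref{lem:diff} gives
\[
 \limsup_k\frac{m_{\e_k}-m_0}{\sigma(\e_k)}\le\inf_{\M}\G .
\]
Conversely, let $x_k$ be quantum minimizers. By Theorem~\ref{thm:main} we may pass to a subsequence with $x_k\to x_*\in\M$ in $X$. Choose $\bar x_k\in\Xi_0$ by Theorem~\ref{thm:rate}. Lemma~\ref{lem:diff} now gives
\[
 m_{\e_k}-m_0\ge J(x_k)-J(\bar x_k)=\sigma(\e_k)\,\G(x_*)+o(\sigma(\e_k)).
\]
Hence $\G(x_*)=\inf_\M\G$, and all assertions follow.
\end{proof}

The following examples show that neither order can be improved, even for the usual tracking costs.

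\begin{example}[Order $\e$]
Let $\Omega=(0,1)$, $h\in C^2$ and $S_D(0)\ne S_D(1)$, with affine data that are compatible at $0$ but not at $1$. Take $\beta=0$ and $\Psi=\frac12|I_2-I_d|^2$, where $I_2$ is the current at $1$. Assume that no classical state with doping $\Cr$ has current $I_d$, so that $m_0>0$.

For $x_0\in\M$, the current $j=n_0S_0'$ is a non-zero constant. Put $z=n_0\xi'$ and $B=g'(u_0)j/n_0^2$. By \eqref{adj}, $z=\lambda^2\zeta'+k$ with a constant $k$, and
\[
 z'-Bz=g'(u_0)\zeta,\qquad\lambda^2\zeta''-\lambda^2B\zeta'-g'(u_0)\zeta=kB,\qquad\zeta(0)=\zeta(1)=0 .
\]
If $k=0$, then $\zeta=z=0$. This gives $C_0=\Cr$ and $I_2-I_d=\xi(1)-\xi(0)=0$, which was excluded. So $k\neq0$.

If $j>0$, the maximum principle gives $\zeta/k\le0$, whence $z(1)/k\ge1$. If $j<0$, it gives $\zeta/k\ge0$. Then $z(0)/k\ge1$ and $e^{-\int B}z/k$ is nondecreasing, so again $z(1)\ne0$. Finally, $\kappa(0)=0$ and $\kappa(1)\neq0$ because the profile is monotone. Thus $\G(x_0)=-\kappa(1)jz(1)\ne0$ on all of $\M$, and $(m_\e-m_0)/\e$ has a non-zero limit.
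\end{example}

\begin{example}[Order $\e^2$]
Assume $(R_4)$ and take $h=\log$, $\rho_D=\Cr=1$, $V_D=S_D=0$, $\Psi=0$ and $\lambda=\beta=\gamma=1$. Let $n_d=1+t\phi$, where $\phi\in H$, $-\Delta\phi=\ell\phi$ and $\|\phi\|_2=1$. Classical solutions have $S=0$ and $n=e^{-V}$.

Consider arbitrary classical minimizers as $t\downarrow0$. Comparison with the constant state gives $m_0\le t^2/2$, so $\|n-1\|_2+\|C-1\|_{H^1}=O(t)$. Hence $V=O(t)$ in $W^{1,4}$. The equation $-\Delta\zeta+n\zeta=n(n_d-n)$ gives $\zeta=O(t)$ in $H^1$. Every weak limit $(\dot n,\dot C,\dot\zeta)\in H^3$ of $(n-1,C-1,\zeta)/t$ solves
\[
 (1-\Delta)\dot n=\dot C,\qquad-\Delta\dot C=\dot\zeta,\qquad(1-\Delta)\dot\zeta=\phi-\dot n .
\]
Expansion in eigenfunctions yields $\dot n=A\phi$ with $A=(1+\ell(1+\ell)^2)^{-1}$. It follows that, strongly in $L^2$,
\[
 \frac\mu t\to-\ell^2(1+\ell)A\phi,\qquad\frac{\Delta\rho}{t\rho}=\frac{n-C}{2t}+\frac{|\nabla V|^2}{4t}\to-\frac{\ell A}2\phi .
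\]
Therefore $\G/t^2\to\ell^3(1+\ell)A^2/2>0$. For each sufficiently small $t>0$, the quotient $(m_\e-m_0)/\e^2$ has a positive limit.
\end{example}

\section{Conclusions}
The classical design problem is the limit of the quantum one regardless of the multiplicity or degeneracy of its states, and also when contact currents are tracked. In regular geometries the optimal costs differ by $O(\e^2)$ for compatible data and by $O(\e)$ otherwise. The leading coefficient can be computed from classical states, their adjoints and a scalar layer profile. In less regular geometries, such as a contact ending on a flat part of the boundary, Theorem~\ref{thm:main} still applies, and Theorem~\ref{thm:rate} gives a rate whenever some $(R_p)$ holds. We do not claim that these smaller exponents are optimal.

\appendix

\section{Compactness}\label{app:comp}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
By Proposition~\ref{prop:state}, $(u_k)$ is bounded in $H^1\cap L^\infty$, so $u_k\to u$ in $L^2$ along a subsequence. Lemma~\ref{lem:N}(ii) and (iii) give $n_k\to n:=N_\e[u]$ in $L^2$. Consequently $V_k\to V:=\Phi_V[n-C]$ and $S_k\to S:=\Phi_S[n]$ in $H^1$. Thus $u=S-V$ and the limit is a solution. The uniform bounds give $\rho_k\to\rho$ in $L^4$.

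It remains to prove $\rho_k\to\rho$ in $H^1$ for compatible data. For a constant $\e>0$ this holds because $\rho_k-\rho\in H$ and $\Delta(\rho_k-\rho)\to0$ in $L^2$. If $\e=0$, then $b_k=\sqrt{g(u_k)}\to\rho$ in $H^1$, and $z_k=\rho_k-b_k\in H$ tends to zero in $L^2$. Either $\e_k=0$ and $z_k=0$, or we may test \eqref{arho} with $z_k$. In both cases
\[
 \|\nabla z_k\|_2^2\le-\int\nabla b_k\cdot\nabla z_k .
\]
So $(z_k)$ is bounded in $H$ and tends weakly to zero. The right-hand side then tends to zero, and $z_k\to0$ in $H$.
\end{proof}

\section{Stability}\label{app:stab}
Assumption~\ref{ass:R} holds throughout this appendix. For $p<\infty$, the embeddings $W_p\subset C(\overline\Omega)$ and $W_{p'}\subset L^q$ are compact, since $p>d$. The embeddings of $L^{q'}=L^{p/2}$ and of $L^6$ in $W_{p'}^*$ are compact as well.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(i)] The classical solutions with $\|C\|_6\le K$ form a precompact subset of $(W^{1,p})^3$, which is bounded in $(W^{2,4})^3$ if $p=\infty$. On this set $\Delta\rho$ is bounded in $L^{\min\{2,p/2\}}$.
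\item[(ii)] For such a solution, define
\[
 Ls=-\diver\big(n\nabla s+g'(u)s\nabla S\big),\qquad L^*\xi=-\diver(n\nabla\xi)+g'(u)\nabla S\cdot\nabla\xi .
\]
If $p<\infty$, both operators are isomorphisms from $W_p$ to $W_{p'}^*$. If $p=\infty$, every $\xi\in W_4+\operatorname{span}\{w_i\}$ with $L^*\xi\in L^\infty$ belongs to $W^{2,4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $p<\infty$. By \eqref{QDDb}, the potentials $V$ are precompact in $W^{1,p}$. Let $P$ be a primitive of $g$. Then \eqref{QDDc} reads
\begin{equation}\label{press}
 \diver\big(\nabla P(u)+n\nabla V\big)=0,\qquad P(u)\in P(S_D-V_D)+H .
\end{equation}
Hence $P(u)$ is bounded in $W^{1,p}$, and $n$ is precompact in $C(\overline\Omega)$. So $n\nabla V$ is precompact in $L^p$. Using \eqref{press} again, we find that $P(u)$, and with it $u$, $S$ and $\rho$, are precompact in $W^{1,p}$.

If $p=\infty$, this holds with exponent $4$, and $V$ is bounded in $W^{2,4}$. Then $\diver(n\nabla V)$ is bounded in $L^4$, and \eqref{press} gives the remaining $W^{2,4}$ bounds.

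Finally, $\Delta u=-\nabla n\cdot\nabla S/n+(n-C)/\lambda^2$ and $\Delta\rho=(\sqrt g)'(u)\Delta u+(\sqrt g)''(u)|\nabla u|^2$ in our weak sense. This gives the last bound.

(ii) For $p<\infty$, multiplication by $n$ is an automorphism of $W_p$. Both operators differ from $z\mapsto-\Delta(nz)$ by a compact operator, so they are Fredholm of index zero. By Lemma~\ref{lem:lin}(iii), $L$ is injective and hence onto. Since $\langle L^*\xi,s\rangle=\langle Ls,\xi\rangle$, the operator $L^*$ is injective and hence onto. For $p=\infty$, the gradients of $n$ and $S$ are bounded, so $\Delta\xi\in L^4$ and Remark~\ref{rem:R} applies.
\end{proof}

\begin{lemma}\label{lem:defect}
For every classical solution $(\bar\rho,\bar V,\bar S)$ with $\|\bar C\|_6\le K$, we have $\|N_\e[\bar u]-\bar n\|_q\le c\,\sigma(\e)$.
\end{lemma}

\begin{proof}
Put $\tilde\rho=N_\e[\bar u]^{1/2}$ and $y=\tilde\rho-\bar\rho$. By \eqref{arho},
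\begin{equation}\label{eqy}
 -\e^2\Delta y+ay=\e^2\Delta\bar\rho,\qquad 0<a_0\le a\le c .
\end{equation}
Write $y=y_1+y_2$, where $y_2\in y+H$ solves the homogeneous equation. For compatible data $y_2=0$. In general, comparison gives $|y_2|\le\|y\|_\infty\theta$, where $\theta\in1+H$ solves $-\e^2\Delta\theta+a_0\theta=0$ and satisfies $0\le\theta\le1$. Test this equation with $\theta-1$, and use that $\theta$ has no more energy than the cut-off in \eqref{cutoff}. This yields
\begin{equation}\label{theta}
 a_0\|\theta\|_1=\e^2\|\nabla\theta\|_2^2+a_0\|\theta\|_2^2\le c\,\e .
\end{equation}
Hence $\|y_2\|_q\le c\,\e^{1/q}=c\,\e^{1-2/p}$.

The function $y_1\in\Y$ is uniformly bounded and solves \eqref{eqy}. Lemmas~\ref{lem:lin}(ii) and~\ref{lem:reg}(i) give $\|y_1\|_{\min\{2,p/2\}}\le c\,\e^2$. If $p\ge4$, then $q\le2$ and $\|y_1\|_q\le c\,\e^2$. If $p<4$, then $\|y_1\|_q\le c\|y_1\|_{p/2}^{p/(2q)}\le c\,\e^{p-2}$. Since $\min\{2,p-2\}\ge1-2/p$, the claim follows.
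\end{proof}

Now consider sequences $0<\e_k\to0$, $x_k\in\Xi_{\e_k}$ and $\bar x_k\in\Xi_0$, with controls bounded in $L^6$ and $\|V_k-\bar V_k\|_\infty\to0$. After passing to a subsequence, the states of $\bar x_k$ converge in $W^{1,p}$ to a classical solution $(\rho_0,V_0,S_0)$. By Lemma~\ref{lem:comp} and Proposition~\ref{prop:state}(ii), the states of $x_k$ converge to the same limit in $Z$. We drop the index $k$ and write $\sigma=\sigma(\e)$ and
\begin{gather*}
 s=S-\bar S,\qquad v=V-\bar V,\qquad\eta=n-\bar n=D+E,\\
 D=N_\e[\bar u]-\bar n,\qquad E=N_\e[u]-N_\e[\bar u].
\end{gather*}

\begin{lemma}\label{lem:seq}
In this situation $\|E\|_\infty\to0$. Let $t=t_k>0$ satisfy $\sigma+\|s\|_q+\|v\|_q=O(t)$.
\begin{enumerate}
\item[(i)] We have $\|\eta\|_q+\|\nabla s\|_2^2+|I(x)-I(\bar x)|=O(t)$, and $(s/t)$ is precompact in $L^q$.
\item[(ii)] Suppose that $(v/t)$ is precompact in $L^q$. Then, for every $\Lambda\in L^{q'}$,
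\begin{equation}\label{Elin}
 \int\Lambda E=\int\Lambda\,g'(u_0)(s-v)+o(t).
\end{equation}
Moreover, if $\xi\in W^{1,p}$ and $\diver(n_0\nabla\xi)=\mu\in L^{q'}$, then
\begin{equation}\label{flux}
\begin{split}
 \int(n\nabla S-\bar n\nabla\bar S)\cdot\nabla\xi={}&-\int\mu s+\int g'(u_0)(s-v)\nabla S_0\cdot\nabla\xi\\
 &+\int D\,\nabla S\cdot\nabla\xi+o(t),
\end{split}
\end{equation}
and the last integral is $O(\sqrt{\sigma t})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $s\in\Y$ solves $\diver(n\nabla s+\eta\nabla\bar S)=0$. Since $\eta\to0$ boundedly in measure, $\eta\nabla\bar S\to0$ in $L^{\min\{p,4\}}$. Lemma~\ref{lem:lin}(i) gives $\|s\|_\infty\to0$, and Lemma~\ref{lem:N}(ii) gives $\|E\|_\infty\to0$. Testing with $s$ gives $\|\nabla s\|_2\le c\|\eta\|_{2q}$, as $1/(2q)+1/p=1/2$. From Lemmas~\ref{lem:N}(ii) and~\ref{lem:defect} and the inequality $\|f\|_{2q}^2\le\|f\|_\infty\|f\|_q$, we get
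\begin{equation}\label{sizes}
 \|D\|_q+\|D\|_{2q}^2=O(\sigma),\qquad\|E\|_q+\|\nabla s\|_2^2=O(t),\qquad\|E\|_{2q}^2=o(t).
\end{equation}

(i) We have
\[
 n\nabla S-\bar n\nabla\bar S=\bar n\nabla s+\eta\nabla S=\nabla(\bar ns)-F,\qquad F=s\nabla\bar n-\eta\nabla\bar S-\eta\nabla s .
\]
This field is divergence free, and $\|F\|_{p'}=O(t)$ by \eqref{sizes} and H\"older's inequality. Let $\omega_i\in w_i+H$ solve $\Delta\omega_i=0$. Then $\omega_i\in W^{1,p}$, and
\[
 I_i(x)-I_i(\bar x)=-\int F\cdot\nabla\omega_i=O(t).
\]
For $p<\infty$, the adjoint of the isomorphism in $(R_p)$ shows that $\bar ns/t$ is bounded in $W_{p'}$, hence precompact in $L^q$. For $p=\infty$, use $\int\bar nsf=\lambda^2\int F\cdot\nabla\Phi[f]$ for $f\in L^4$. The operator $\nabla\Phi\colon L^4\to C(\overline\Omega)^d$ is compact, and so is its adjoint. Hence $\bar ns/t$ is precompact in $L^{4/3}$. As $\bar n\to n_0$ uniformly, (i) follows.

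(ii) Take $\rho_1=\rho$ and $\rho_2=N_\e[\bar u]^{1/2}$, both of which tend to $\rho_0$ boundedly in measure. For $f\in L^\infty$, let $z\in H$ solve the linear equation \eqref{quot} with this $f$, and put $T_kf=\rho_2(\rho_1+\rho_2)z$. Then $E=T_k(s-v)$. By Lemma~\ref{lem:lin}(ii), the $T_k$ are uniformly bounded in the norms of $L^q$ and $L^\infty$.

For fixed $f$ we have $\e\|\nabla z\|_2\le c$. So \eqref{quot} shows that $\rho_1\rho_2(\hat h\,T_kf-f)\to0$ in distributions. Since $\hat h\to h'(n_0)=1/g'(u_0)$ boundedly in measure, $T_kf\to g'(u_0)f$ weakly-$*$ in $L^\infty$. The functionals $f\mapsto\int\Lambda(T_kf-g'(u_0)f)$ are thus uniformly bounded on $L^q$ and tend to zero on a dense subspace. They tend to zero uniformly on precompact sets, which proves \eqref{Elin}.

Next, test the equation for $\xi$ with $\bar ns/n_0$. Since $\bar n/n_0\to1$ in $W^{1,p}$, we obtain $\int\bar n\nabla s\cdot\nabla\xi=-\int\mu s+o(t)$. Writing $\nabla S=\nabla S_0+\nabla(\bar S-S_0)+\nabla s$ and using \eqref{sizes}, we find
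\[
 \int E\,\nabla S\cdot\nabla\xi=\int E\,\nabla S_0\cdot\nabla\xi+o(t),\qquad\int D\,\nabla S\cdot\nabla\xi=O(\sigma+\sqrt{\sigma t}).
\]
Together with \eqref{Elin} for $\Lambda=\nabla S_0\cdot\nabla\xi$, this proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Suppose the lemma is false. Then there are sequences as above such that $\sigma+\|v\|_q=o(t)$, where
\[
 t=\|\eta\|_q+\|s\|_q+|I(x)-I(\bar x)|>0 .
\]
Let $f\in L^\infty$. Lemma~\ref{lem:reg}(ii), applied at the limit state, provides $\xi\in H\cap W^{1,p}$ with $L^*\xi=f$. (For $p=\infty$, first solve in $W_4$.) For this $\xi$ the left side of \eqref{flux} vanishes, and $\mu=g'(u_0)\nabla S_0\cdot\nabla\xi-f$. Hence \eqref{flux} reduces to $\int fs=o(t)$.

Since $f$ is arbitrary and $(s/t)$ is precompact, $\|s\|_q=o(t)$. Now apply Lemma~\ref{lem:seq}(i) with $\sigma+\|s\|_q+\|v\|_q$ in place of $t$. It gives $t=o(t)$, a contradiction.
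\end{proof}

\section{The Expansion}\label{app:exp}

\begin{proof}[Proof of Lemma~\ref{lem:adj}]
Substitute $n=g(S-V)$. Then $(V_0,S_0,C_0)$ minimizes $J$ on $(V_0+W_4)\times(S_0+W_4)\times\mathcal C$ subject to
\[
 e_1:=-\lambda^2\Delta V-n+C=0,\qquad e_2:=-\diver(n\nabla S)=0\qquad\text{in }W_{4/3}^* .
\]
The cost and the constraints are of class $C^1$, because $W_4\subset C(\overline\Omega)$. The derivative of $(e_1,e_2)$ with respect to $(V,S)$ is a compact perturbation of the isomorphism $(v,s)\mapsto(-\lambda^2\Delta v,Ls)$. The full derivative therefore has closed range.

Let $(\zeta,\test)\in W_{4/3}\times W_{4/3}$ annihilate this range. Variations of $C$ give $\zeta=0$. Variations of $S$ then give $\test=0$, since $L$ is onto. So the full derivative is surjective. By the Lagrange multiplier theorem, there is a unique pair $(\zeta,\test)\in W_{4/3}\times W_{4/3}$ for which $J-\langle e_1,\zeta\rangle+\langle e_2,\test\rangle$ is stationary. With $\xi=\test+\sum_i\partial_i\Psi(I(x_0))w_i$, stationarity in $S$, $V$ and $C$ gives the three equations \eqref{adj}, the first two with test functions in $W_4$.

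Since $\zeta\in W_{4/3}\subset L^2$, the first equation has the form $\langle Ls,\test\rangle=\langle f,s\rangle$ for all $s\in W_4$, with $f\in W_{4/3}^*$. The function $(L^*)^{-1}f\in W_4$ satisfies the same identity, so it equals $\test$. Hence $\mu\in L^2$, and in the same way $\zeta=-\Phi[\mu]\in W_4$. For $p=\infty$ we have $L^*\xi\in L^\infty$, and Lemma~\ref{lem:reg}(ii) gives $\xi\in W^{2,4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
We use the notation of Appendix~\ref{app:stab}, including $\tilde\rho$ and $y=y_1+y_2$ from the proof of Lemma~\ref{lem:defect}.

\emph{Step 1: reduction to $D$.}
By Lemma~\ref{lem:reg}(i) and Proposition~\ref{prop:state}(ii), the states of $\bar x_k$ converge to that of $x_0$ in $W^{1,p}$. We have $v=\Phi[\eta-(C-\bar C)]$, so $\|v\|_\infty\to0$. The operator $\Phi$ is compact on $L^2$. In Case B it is compact from $L^4$ to $C(\overline\Omega)$, and hence on $L^1$ by duality. Thus $(v/\sigma)$ is precompact in $L^q$, and Lemma~\ref{lem:seq} applies with $t=\sigma$.

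Up to errors $o(\sigma)$, the three terms of \eqref{cost} contribute
\[
 \int(n\nabla S-\bar n\nabla\bar S)\cdot\nabla\xi,\qquad\beta\int\Big[(n_0-n_d)\eta+\frac{D^2}2\Big],\qquad\int\zeta(C-\bar C)
\]
to $J(x)-J(\bar x)$. Here we used \eqref{QDDc}, then $\|E\|_\infty\to0$, and then the third equation in \eqref{adj}. By \eqref{QDDb} and the second equation in \eqref{adj},
\[
 \int\zeta(C-\bar C)=\int\zeta\eta+\int\mu v .
\]
Now insert \eqref{flux}, and \eqref{Elin} with $\Lambda=\beta(n_0-n_d)+\zeta$. By the definition of $\mu$, the terms in $s-v$ cancel. What remains is
\begin{equation}\label{reduced}
 J(x)-J(\bar x)=\int D\Big[\beta(n_0-n_d)+\frac\beta2D+\zeta+\nabla S\cdot\nabla\xi\Big]+o(\sigma).
\end{equation}

\emph{Step 2: Case A.}
Here $y\in\Y$ and $\|y\|_2\le c\,\e^2$. Testing \eqref{eqy} with $y$ gives $\|\nabla y\|_2\le c\,\e$, so
\[
 \|D\|_4\le c\|y\|_2^{1/4}\|y\|_6^{3/4}\le c\,\e^{5/4}.
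\]
Since $\|\nabla s\|_2=O(\e)$, we may replace $\nabla S$ by $\nabla\bar S$, and then by $\nabla S_0$, in \eqref{reduced}. The term $\int D^2$ is $O(\e^4)$. The right side of \eqref{reduced} is thus $\int D\mu/g'(u_0)+o(\e^2)$.

The functions $ay/\e^2=\Delta\tilde\rho$ are bounded in $L^2$ and tend to $\Delta\rho_0$ in distributions. Moreover $a\to2n_0h'(n_0)$ boundedly in measure. Therefore
\[
 \frac D{\e^2}=\frac{(\tilde\rho+\bar\rho)y}{\e^2}\rightharpoonup g'(u_0)\frac{\Delta\rho_0}{\rho_0}\quad\text{in }L^2 .
\]
This proves the lemma in Case A.

\emph{Step 3: the layer in Case B.}
Integrating \eqref{profile} once gives $R'=-(R-b)\,k(R,b)$, where
\[
 k(R,b)=(R+b)\Big(\int_0^1(1-r)\,h'\big(b^2+r(R^2-b^2)\big)\,dr\Big)^{1/2}
\]
is positive and of class $C^1$. So $R$ exists, is unique, stays between $a$ and $b$, and depends on $(a,b)$ in a $C^1$ manner. Gronwall's lemma shows that $R-b$, $R'$, $R''$ and the first $(a,b)$-derivatives of $R-b$ and $R'$ decay exponentially in $t$, locally uniformly in $(a,b)$.

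Choose $\tau\in C^2(\overline\Omega)$ that equals $\dist(\cdot,\Gamma_D)$ near $\Gamma_D$, is positive off $\Gamma_D$, and has $\partial_\nu\tau=0$ on $\Gamma_N$. Put $\hat\rho=R(\tau/\e;\rho_D,\bar\rho)\in\rho_D+\Y$. We claim that
\begin{equation}\label{layer}
 \|\tilde\rho-\hat\rho\|_1=o(\e).
\end{equation}
Since $\rho_D$ and $\bar\rho$ are uniformly Lipschitz,
\[
 \e^2\nabla\hat\rho=\e R'\nabla\tau+O(\e^2),\qquad\diver(\e R'\nabla\tau)=R''+O(\e)
\]
uniformly in $\Omega$. The residual $\mathcal R(\test)=\int\e^2\nabla\hat\rho\cdot\nabla\test+\hat\rho(h(\hat\rho^2)-\bar u)\test$ therefore satisfies $|\mathcal R(\test)|\le c\,\e(\e\|\nabla\test\|_2+\|\test\|_2)$ on $\Y$. For $z=\tilde\rho/\hat\rho-1$, the computation leading to \eqref{quot} gives
\[
 \e^2\|\nabla z\|_2^2+\|z\|_2^2\le c|\mathcal R(\tilde\rho z)|\le c\,\e\big(\e\|\nabla z\|_2+\|z\|_2\big).
\]
In the last step we used $\tilde\rho z=\hat\rho(z+z^2)$ and $|z|+\e|\nabla\hat\rho|\le c$. Thus $\|\tilde\rho-\hat\rho\|_2\le c\,\e$, and for $\alpha>0$ the strip $\{\tau<\alpha\}$ contributes at most $c\,\e\sqrt\alpha$ to \eqref{layer}.

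Outside the strip we use $|\tilde\rho-\hat\rho|\le|y_1|+c\,\theta+|\hat\rho-\bar\rho|$. There the last term is exponentially small, and $\|y_1\|_1\le c\,\e^2$. Testing the equation for $\theta$ with $\tau$ and using \eqref{theta} gives $\int\theta\tau\le c\,\e^{3/2}$. So this region contributes $o(\e)$ for each fixed $\alpha$, and \eqref{layer} follows.

By \eqref{layer}, we may replace $D$ by $\hat\rho^2-\bar n$ in the first three terms of \eqref{reduced}. Divide by $\e$, use normal coordinates with $t=\tau/\e$, and apply dominated convergence. The terms containing $\beta$ converge to the second term of $\G(x_0)$. The term containing $\zeta$ tends to zero, since $\zeta$ is continuous and vanishes on $\Gamma_D$.

\emph{Step 4: the current term in Case B.}
With $j=n\nabla S$, the remaining term is $\int(D/n)\,j\cdot\nabla\xi$. We have $|j|\le c(1+|\nabla s|)$ and $\|\nabla s\|_2=O(\e^{1/2})$. Consequently $\int|f||j|=o(\e)$ for any uniformly bounded functions $f$ with $\|f\|_1=o(\e)$.

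We use this twice. First, by \eqref{layer} and $\|E\|_\infty\to0$, we may replace $D/n$ by $1-\bar n/\hat\rho^2$. Second, put $\psi=\nabla\xi\cdot\nabla\tau\in W^{1,4}$. As $\xi$ is constant on each contact, the continuous field $\nabla\xi-\psi\nabla\tau$ vanishes on $\Gamma_D$, so we may replace $\nabla\xi$ by $\psi\nabla\tau$. Thus
\begin{equation}\label{last}
 \int D\,\nabla S\cdot\nabla\xi=\int\psi\Big(1-\frac{\bar n}{\hat\rho^2}\Big)j\cdot\nabla\tau+o(\e).
\end{equation}

Let $\Theta(t;a,b)=\int_0^t\big(1-b^2/R(r;a,b)^2\big)\,dr$. The functions $\Theta$, $\partial_a\Theta$ and $\partial_b\Theta$ are bounded and converge as $t\to\infty$, locally uniformly in $(a,b)$. Test $\diver j=0$ with $\psi\,\Theta(\tau/\e;\rho_D,\bar\rho)\in\Y$. This shows that the integral on the right of \eqref{last} equals
\[
 -\e\int j\cdot\big(\Theta\nabla\psi+\psi\,\partial_a\Theta\,\nabla\rho_D+\psi\,\partial_b\Theta\,\nabla\bar\rho\big).
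\]
Now $j\to j_0=n_0\nabla S_0$ in $L^2$, and $\Theta(\infty;\rho_D,\rho_0)=-n_0\kappa$. Dominated convergence and the divergence theorem give
\[
 \frac1\e\int D\,\nabla S\cdot\nabla\xi\to\int_\Omega j_0\cdot\nabla(\psi n_0\kappa)=\int_{\Gamma_D}\psi\,n_0\kappa\,j_0\cdot\nu .
\]
Since $\psi=-\partial_\nu\xi$ on $\Gamma_D$, this is the first term of $\G(x_0)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} G.~Anzellotti and S.~Baldo. Asymptotic development by $\Gamma$-convergence. \emph{Appl. Math. Optim.}, 27:105--123, 1993.

\bibitem{BU} N.~Ben Abdallah and A.~Unterreiter. On the stationary quantum drift-diffusion model. \emph{Z. Angew. Math. Phys.}, 49:251--275, 1998.

\bibitem{BCD} S.~Bian, L.~Chen and M.~Dreher. Boundary layer analysis in the semiclassical limit of a quantum drift-diffusion model. \emph{J. Differential Equations}, 253:356--377, 2012.

\bibitem{BO} H.~Brezis and L.~Oswald. Remarks on sublinear elliptic equations. \emph{Nonlinear Anal.}, 10:55--64, 1986.

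\bibitem{BP} M.~Burger and R.~Pinnau. Fast optimal design of semiconductor devices. \emph{SIAM J. Appl. Math.}, 64:108--126, 2003.

\bibitem{DKR} K.~Disser, H.-C.~Kaiser and J.~Rehberg. Optimal Sobolev regularity for linear second-order divergence elliptic operators occurring in real-world problems. \emph{SIAM J. Math. Anal.}, 47:1719--1746, 2015.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

\bibitem{Gr} K.~Gr\"oger. A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. \emph{Math. Ann.}, 283:679--687, 1989.

\bibitem{HP} M.~Hinze and R.~Pinnau. An optimal control approach to semiconductor design. \emph{Math. Models Methods Appl. Sci.}, 12:89--107, 2002.

\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.

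\bibitem{PRST} R.~Pinnau, S.~Rau, F.~Schneider and O.~Tse. The semi-classical limit of an optimal design problem for the stationary quantum drift-diffusion model. arXiv:1402.5518, 2014.

\bibitem{PTT} R.~Pinnau, C.~Totzeck and O.~Tse. The quasi-neutral limit in optimal semiconductor design. arXiv:1512.01116, 2015.

\bibitem{UV} A.~Unterreiter and S.~Volkwein. Optimal control of the stationary quantum drift-diffusion model. \emph{Commun. Math. Sci.}, 5:85--111, 2007.

\end{thebibliography}

\end{document}
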